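\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{example}{Example}
\newtheorem{note}{Note}
\DeclareMathOperator{\lcm}{lcm}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Optimal Coded Placement for Hierarchical Two-Layer Networks with Small Caches and No More Files than Users}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A server with $N$ files reaches $K=K_1K_2$ users through $K_1$ mirrors. Each mirror caches $M_1$ files and each user caches $M_2$ files. For $N\le K$, Pandey, Rajput and Rajan gave a coded placement scheme for this network, without a converse. We improve their scheme for small caches and prove converses that hold for arbitrary codes. For every $N\le K$ and an explicit range of small caches, the optimal server rate is $N-\sigma M_1-NM_2$, where $\sigma$ is the least fractional covering number of $K_1$ sets of at most $K_2$ files. If also $N\ge 10K_2(K_2+1)$, or $N\ge K_2(K_2+1)$ and $K_2$ divides $N$, we determine the whole two-layer rate region in that range. There, the two rates cannot be minimized together unless $M_2=0$. For $N=K$ and $K_1,K_2\ge2$, apart from two networks that we do not treat, the optimal composite rate at global memory $\overline M$ is $2N-\overline M$ exactly when $\overline M\le K_2$. For a single mirror, we express the optimal server rate through the optimal single-layer rate, for all $N$, $K$ and cache sizes.
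\end{abstract}

\section{Introduction and Background}
Caches that are filled while a network is idle reduce its load when it is busy. Maddah-Ali and Niesen \cite{MN} showed that the reduction is much larger when one coded transmission serves several users. Their scheme, called the MN scheme below, stores pieces of files without coding. When caches are small and there are no more files than users, it is better to store sums of pieces of different files. The CFL (Chen, Fan, Letaief) scheme \cite{CFL} does so, and it is optimal for a single layer of $K$ caches of size at most $1/K$.

Delivery networks often have a second layer of caches, at mirrors between the server and the users \cite{KNMD}. One placement must then serve two links. This paper finds the best such placement for small caches.

\subsection{System model}
The server holds independent, uniformly distributed files $W_1,\dots,W_N$ of $F$ bits each. It broadcasts to $K_1$ mirrors. Mirror $m$ broadcasts to the users in $S_m=\{(m-1)K_2+1,\dots,mK_2\}$, and $K=K_1K_2$. All links are noiseless. A scheme has two phases.
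\begin{enumerate}
\item[(a)] \emph{Placement phase}: Mirror $m$ stores $\Lambda_m$ and user $k$ stores $Z_k$. These are arbitrary functions of the files, with at most $M_1F$ and $M_2F$ bits, respectively.
\item[(b)] \emph{Delivery phase}: The demand $(d_1,\dots,d_K)\in[N]^K$ becomes known to all nodes. The server sends a function $X$ of the files, with at most $R_1F$ bits. Mirror $m$ sends a function $Y_m$ of $(X,\Lambda_m)$, with at most $R_2F$ bits. For every demand, user $k\in S_m$ must recover $W_{d_k}$ from $(Y_m,Z_k)$ without error.
\end{enumerate}
A tuple $(M_1,M_2,R_1,R_2)$ is \emph{achievable} if it is a limit of tuples of schemes. The least achievable $R_1$ is denoted by $R_1^*(M_1,M_2)$. As in \cite{PRR}, the \emph{global memory} is $\overline M=K_1M_1+KM_2$ and the \emph{composite rate} is $\overline R=R_1+K_1R_2$. The least composite rate at global memory $\overline M$ is denoted by $\overline R^*(\overline M)$.

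\subsection{Prior Work}
The KNMD (Karamchandani, Niesen, Maddah-Ali, Diggavi) scheme \cite{KNMD} minimizes both rates at once, up to constant multiplicative and additive gaps. Its first-layer rate was lowered by the ZWXWLL scheme \cite{ZWXWLL} and the WWCY scheme \cite{WWCY}. At certain memory pairs, the KWC (Kong, Wu, Cheng) scheme \cite{KWC} has the least $R_1$ among uncoded placements. All four schemes use uncoded placement. Liu, Zhang and Xie \cite{LZX} studied the tension between the average rates of the two layers for one mirror with two users.

The closest work is the PRR (Pandey, Rajput, Rajan) scheme \cite{PRR}. For $N\le K$, it stores at each mirror the CFL caches of the attached users, which gives
\begin{equation}\label{prr}
(M_1,M_2,R_1,R_2)=\Big(\frac1{K_1},\,0,\,N-\frac NK,\,K_2\Big).
\end{equation}
It then shares memory between \eqref{prr} and uncoded points of KWC type. The same paper has a second scheme for a single mirror, and asks for a better one. A sequel \cite{PRR2} treats large caches. Neither paper proves a converse.

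When $M_2=0$, the first layer is a shared-cache network. Coded placements for such networks appear in \cite{XGW,IZY}. For a single layer, the CFL scheme was extended in \cite{TC}, using MDS codes across files, and in \cite{GV}. Our mirror placement uses the MDS idea of \cite{TC}, and our delivery handles repeated requests as in \cite{CFL}. We also use the YMA (Yu, Maddah-Ali, Avestimehr) delivery \cite{YMA}. Our converses build on the sequential decoding bound of \cite{YMA2} and on the chain-rule proof of the fractional Shearer inequality \cite{MT}.

\subsection{Our Contributions}
The first three items assume $N\le K$.
\begin{itemize}
\item We give a scheme whose first-layer rate is optimal throughout the small-cache range \eqref{range} (Theorems \ref{ach} and \ref{first}). At the memory pair of \eqref{prr}, the optimum is $N-\sigma/K_1$ for a covering number $\sigma\ge N/K_2$. For $N=K$, the scheme meets the cut-set bound with up to $K_2$ times the mirror memory of \eqref{prr}, and no scheme meets it outside \eqref{range}.
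\item For $N\ge10K_2(K_2+1)$, and for $N\ge K_2(K_2+1)$ under a divisibility condition, we find all achievable pairs $(R_1,R_2)$ in that range (Theorem \ref{region}). The main step is a lower bound that couples the two layers. It shows that the approximate absence of tension found in \cite{KNMD} does not hold exactly.
\item We determine the optimal composite rate for small global memory in those networks, and in all but two networks with $N=K$ and $K_1,K_2\ge2$ (Theorem \ref{comp}).
\item For one mirror and arbitrary $N$, $K$ and cache sizes, we show that coding in the mirror's cache cannot reduce $R_1$ (Theorem \ref{single}). The worst-case rates of the single-mirror scheme of \cite{PRR} cannot be improved.
\end{itemize}

\subsection{Organization}
Section \ref{scheme} describes the scheme, and Section \ref{opt} states its optimality. Section \ref{compare} compares it with earlier schemes. Section \ref{one} treats a single mirror, and Section \ref{conc} concludes. The theorems of Section \ref{opt} are proved in Appendix A.

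\subsection{Notations}
We write $[n]=\{1,\dots,n\}$ and $x^+=\max\{x,0\}$. For a set $A$, $W_A=(W_n)_{n\in A}$, and likewise for caches. Logarithms are binary, and entropies are measured in units of $F$ bits.

\section{Proposed Coded Caching Scheme for Hierarchical Network}\label{scheme}
Let $N\le K$. A \emph{cover} is a list $D=(D_1,\dots,D_{K_1})$ of subsets of $[N]$, each of size at most $K_2$, whose union is $[N]$. Its fractional covering number is
\begin{align}
\rho(D)&=\min\Big\{\sum_m x_m:\ x\ge0,\ \sum_{m:\,n\in D_m}x_m\ge1\ \ \forall n\Big\}\label{cover}\\
&=\max\Big\{\sum_n v_n:\ v\ge0,\ \sum_{n\in D_m}v_n\le1\ \ \forall m\Big\},\label{pack}
\end{align}
where the equality is linear programming duality. Define
\[
\sigma=\min_D\rho(D),\qquad
\kappa=\begin{cases}K_2&\text{if }\sigma=N/K_2,\\ 1&\text{otherwise.}\end{cases}
\]

\begin{note}\label{sig}
Taking $v_n=1/K_2$ gives $\sigma\ge N/K_2$, and partitioning $[N]$ gives $\sigma\le\lceil N/K_2\rceil\le K_1$. If $N>K-K_2$, every set of a cover contains a file that lies in no other set, so $\sigma=K_1$.

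If $K_2\le N$ and $\lcm(N,K_2)\le K$, then $\sigma=N/K_2$. To see this, reduce the first $\lcm(N,K_2)/K_2$ sets $S_m$ modulo $N$, give each of them weight $N/\lcm(N,K_2)$, and leave the other sets empty. Every file gets total weight exactly one. We call this the cyclic cover.
\end{note}

\begin{thm}\label{ach}
Let $N\le K$ and
\begin{equation}\label{range}
\frac{K_1M_1}{\kappa}+KM_2\le1.
\end{equation}
For every $\theta\in[0,1]$, the following rates are achievable:
\[
R_1=N-\sigma M_1-NM_2+\theta\,\frac{N-1}{2}M_2,\qquad
R_2=K_2-\theta\,\frac{K_2(K_2+1)}{2N}M_2.
\]
\end{thm}

The scheme has four components. Components $\mathbf A_1$ and $\mathbf A_2$ use the mirror caches, and $\mathbf A_2$ requires $K_2\le N$. Component $\mathbf B$ is the CFL scheme with an added step at the mirrors. Component $\mathbf C$ is the MN scheme for $t=1$ with the YMA delivery. Symbols lie in a sufficiently large field of characteristic two.

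\subsection{Placement phase}
\begin{itemize}
\item \emph{Components $\mathbf A_1$ and $\mathbf A_2$.} Split $W_n$ into subfiles $W_{n,1},\dots,W_{n,K_1}$ of $p$ symbols each. Mirror $m$ stores the product of a $j\times Np$ Vandermonde matrix with the vector $(W_{1,m},\dots,W_{N,m})$. Any $j$ columns of this matrix are independent, and $M_1=j/(pK_1)$.

For $\mathbf A_1$, fix a rational maximizer of \eqref{pack} for each cover. Let $p$ be a common denominator of all of them, and let $j=p$. For $\mathbf A_2$, let $p=1$ and $j=K_2$.
\item \emph{Components $\mathbf B$ and $\mathbf C$.} Split $W_n$ into symbols $W_{n,1},\dots,W_{n,K}$. In $\mathbf B$, user $k$ stores $\bigoplus_nW_{n,k}$. In $\mathbf C$, it stores $W_{1,k},\dots,W_{N,k}$.
\end{itemize}

\subsection{Delivery phase}
In $\mathbf A_1$ and $\mathbf B$, if some file is not requested, the server and the mirrors send the requested files uncoded. This costs $R_1\le N-1$ and $R_2\le K_2$. For these two components, we assume below that every file is requested.

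\noindent\textbf{Server to mirrors:} Let $D_m=\{d_k:k\in S_m\}$. In $\mathbf A_2$, enlarge each $D_m$ to exactly $K_2$ files and regard all of them as requested. Let $T_n=\{m:n\in D_m\}$.

In $\mathbf A_1$ and $\mathbf A_2$, the server chooses a \emph{hidden part} $U_{n,m}$ of each subfile $W_{n,m}$. It is empty unless specified here.
\begin{itemize}
\item In $\mathbf A_1$, let $v$ be the chosen maximizer of \eqref{pack}, so that $v_n\le1$. For $m\in T_n$, the part $U_{n,m}$ consists of the first $pv_n$ symbols of $W_{n,m}$.
\item In $\mathbf A_2$, let $u$ be the number of unrequested files. The sum of $|T_n|-1$ over the requested files is $K-(N-u)\ge u$. Choose a minimal set $E$ of requested files with $\sum_{n\in E}(|T_n|-1)\ge u$. Minimality gives $|E|\le u$, so there is an injection $\pi$ from $E$ to the unrequested files. For each requested $n\notin E$, hide $W_{n,m}$ for all $m\in T_n$. For each $n\in E$, hide $W_{\pi(n),m}$ for all $m\in T_n$.
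\end{itemize}
For each requested file $n$, fix a mirror $m_n\in T_n$. In $\mathbf B$ and $\mathbf C$, also fix a user $k_n$ who requests it, called its leader. The server transmits as follows.
\begin{itemize}
\item[] $(\mathbf{SM}_1)$ In $\mathbf A_1$ and $\mathbf A_2$: all symbols that are not hidden, and $U_{n,m}\oplus U_{n,m_n}$ for each requested $n$ and each $m\in T_n\setminus\{m_n\}$.
\item[] $(\mathbf{SM}_2)$ In $\mathbf B$: for each $n$ and each $k\ne k_n$, the symbol $W_{n,k}$ if $d_k\ne n$, and $W_{n,k}\oplus W_{n,k_n}$ if $d_k=n$.
\item[] $(\mathbf{SM}_3)$ In $\mathbf C$: $X_{k,l}=W_{d_k,l}\oplus W_{d_l,k}$ for each pair $\{k,l\}$ of distinct users that contains a leader.
\end{itemize}

\noindent\textbf{Mirror to users:} Mirror $m$ transmits as follows.
\begin{itemize}
\item[] $(\mathbf{MU}_1)$ In $\mathbf A_1$ and $\mathbf A_2$: the files in $D_m$.
\item[] $(\mathbf{MU}_2)$ In $\mathbf B$: for each $k\in S_m$, the $K-1$ symbols of $(\mathbf{SM}_2)$ for the file $d_k$, and the sum $\bigoplus_{n\ne d_k}W_{n,k}$.
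\item[] $(\mathbf{MU}_3)$ In $\mathbf C$: $X_{k,l}$ for each pair of distinct users that meets $S_m$.
\end{itemize}

\subsection{Proof of correctness}
\subsubsection{Each mirror can form its transmissions}
In $\mathbf A_1$, the vector $(W_{1,m},\dots,W_{N,m})$ has $p\sum_{n\in D_m}v_n\le j$ hidden symbols. In $\mathbf A_2$, it has one for each file of $D_m$, which makes $j$. Mirror $m$ receives all other symbols of this vector, so it can solve its $j$ cached equations for the hidden ones. Now let $n\in D_m$. The hidden parts of $W_n$ belong only to mirrors in $T_n$. Mirror $m$ knows $U_{n,m}$, and the sums in $(\mathbf{SM}_1)$ give it the others. Hence it has $W_n$.

In $\mathbf B$, every term of the sum in $(\mathbf{MU}_2)$ is received uncoded. In $\mathbf C$, suppose that neither $k$ nor $l$ is a leader, and let $a$ and $b$ be the leaders of $d_k$ and $d_l$. Then $X_{k,l}=X_{a,l}\oplus X_{k,b}\oplus X_{a,b}$, where $X_{a,a}=0$.

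\subsubsection{Each user recovers its file}
In $\mathbf A_1$ and $\mathbf A_2$, the file arrives uncoded. In $\mathbf B$, user $k$ adds its cache to the sum in $(\mathbf{MU}_2)$ and obtains $W_{d_k,k}$. The other $K-1$ symbols then give the rest of the file. In $\mathbf C$, user $k$ obtains $W_{d_k,l}$ from $X_{k,l}$ and its cache.

\subsection{Rate}
Count the symbols that the server saves, compared with sending the whole library.
\begin{enumerate}
\item In $\mathbf A_1$, it saves $p\sum_nv_n\ge p\sigma$ symbols, and a file has $pK_1$ symbols.
\item In $\mathbf A_2$, it saves $(N-u-|E|)+\sum_{n\in E}|T_n|\ge N$ symbols, and a file has $K_1$ symbols.
\item In $\mathbf B$, it saves $N$ symbols, and a file has $K$ symbols.
\item In $\mathbf C$, it sends at most $\binom K2-\binom{K-N}2=NK-\binom{N+1}2$ symbols, and a file has $K$ symbols.
\end{enumerate}
A mirror sends $K_2K-\binom{K_2+1}2$ symbols in $\mathbf C$, and at most $K_2$ files in the other components. The uncoded fallback costs no more than these amounts, because $\sigma\le K_1$ and $N\le K$. We obtain the tuples
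\begin{align*}
\mathbf A_1&=\Big(\frac1{K_1},\,0,\,N-\frac\sigma{K_1},\,K_2\Big),&
\mathbf A_2&=\Big(\frac{K_2}{K_1},\,0,\,N-\frac N{K_1},\,K_2\Big),\\
\mathbf B&=\Big(0,\,\frac1K,\,N-\frac NK,\,K_2\Big),&
\mathbf C&=\Big(0,\,\frac NK,\,N-\frac{N(N+1)}{2K},\,K_2-\frac{K_2(K_2+1)}{2K}\Big).
\end{align*}

\subsection{Memory Sharing}
Let $\mathbf A=\mathbf A_2$ if $\sigma=N/K_2$, which forces $K_2\le N$ because $\sigma\ge1$. Otherwise let $\mathbf A=\mathbf A_1$. In both cases $\mathbf A=(\kappa/K_1,0,N-\sigma\kappa/K_1,K_2)$. Apply $\mathbf A$, $\mathbf B$ and $\mathbf C$ to the fractions
\[
\frac{K_1M_1}{\kappa},\qquad(1-\theta)KM_2,\qquad\frac{\theta KM_2}N
\]
of every file. By \eqref{range}, these fractions sum to at most one. Deliver the rest without caching, at the point $\mathbf O=(0,0,N,K_2)$. Adding the memories and rates proves Theorem \ref{ach}.

\begin{example}
Let $K_1=K_2=2$ and $N=3$, so that $\sigma=2$. In $\mathbf A_1$, mirror $m$ stores $W_{1,m}\oplus W_{2,m}\oplus W_{3,m}$, and $M_1=1/2$. For the demand $(1,2,1,3)$, we have $v=(0,1,1)$. The server sends $W_{1,1},W_{3,1},W_{1,2},W_{2,2}$. Thus $R_1=2$, whereas \eqref{prr} gives $9/4$.
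\end{example}

\begin{example}\label{ex2}
Let $K_1=3$, $K_2=2$ and $N=6$. In $\mathbf A_2$, mirror $m$ stores two combinations of $W_{1,m},\dots,W_{6,m}$, and $M_1=2/3$. For the demand $(1,2,1,3,4,5)$, we have $E=\{1\}$ and $\pi(1)=6$. The server hides $W_{2,1},W_{6,1},W_{3,2},W_{6,2},W_{4,3},W_{5,3}$ and sends the other twelve subfiles. Thus $R_1=4$.
\end{example}

\section{Optimality of the Proposed Scheme}\label{opt}
The theorems of this section hold for all schemes, linear or not. For an achievable tuple, write
\[
\Delta=R_1+\sigma M_1+NM_2-N.
\]

\begin{thm}\label{first}
Let $N\le K$. Every achievable tuple has $\Delta\ge0$. Hence, in the range \eqref{range},
\[
R_1^*(M_1,M_2)=N-\sigma M_1-NM_2.
\]
If $N=K$, every achievable tuple also satisfies
\begin{equation}\label{beyond}
K\Delta\ge\frac{K_1M_1}{K_2}+KM_2-1.
\end{equation}
So for $N=K$, we have $R_1^*=N-\overline M$ if and only if \eqref{range} holds.
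\end{thm}

For $M_1=0$, these are known single-layer bounds \cite{MN,GV}. The coefficient $\sigma$ can lie strictly between the two bounds of Note \ref{sig}. For example, let $(K_1,K_2,N)=(3,5,7)$. Each set of a cover misses a file, so any two of the weights in \eqref{cover} sum to at least one. Three sets with disjoint complements allow all weights to be $1/2$. Hence $\sigma=3/2$.

\begin{thm}\label{region}
Let $N\le K$, and assume that either
\begin{enumerate}
\item[(a)] $N\ge K_2(K_2+1)$ and $\lcm(N,K_2)\le K$, or
\item[(b)] $N\ge10K_2(K_2+1)$.
\end{enumerate}
Then every achievable tuple satisfies
\begin{align}
R_2&\ge K_2-\frac{K_2(K_2+1)}{2N}M_2,\label{r2}\\
R_1&\ge N-\sigma M_1-NM_2+\frac{N(N-1)}{K_2(K_2+1)}\,(K_2-R_2)^+.\label{tension}
\end{align}
In the range \eqref{range}, a pair $(R_1,R_2)$ is achievable if and only if it satisfies \eqref{r2} and \eqref{tension}.
\end{thm}

The condition $\lcm(N,K_2)\le K$ holds whenever $K_2$ divides $N$. For $N=K$, condition (a) just says that $K_1>K_2$. Inequality \eqref{r2} is the single-layer bound of \cite{YMA2}, and \eqref{tension} is the new part. Under the hypotheses of the theorem, if \eqref{range} holds and $M_2>0$, no scheme minimizes both rates. For the network of Example \ref{ex2} with $\frac32M_1+6M_2\le1$, the region is
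\[
R_1+3M_1+6M_2\ge6,\qquad 2R_2+M_2\ge4,\qquad R_1+5R_2+3M_1+6M_2\ge16.
\]

\begin{thm}\label{comp}
(i) Under the hypotheses of Theorem \ref{region}, for $0\le\overline M\le\kappa$,
\[
\overline R^*(\overline M)=N+K-\max\Big\{\frac\sigma{K_1},\ \frac{N+1}{2K}+\frac{K_2+1}{2N}\Big\}\,\overline M.
\]
(ii) Let $N=K$, $K_1,K_2\ge2$ and $(K_1,K_2)\notin\{(2,2),(2,3)\}$. Then $\overline R^*(\overline M)\ge2N-\overline M$, with equality if and only if $\overline M\le K_2$.
\end{thm}

\begin{note}
The delivery in \cite{PRR} assumes that every file is requested. The proofs of Theorems \ref{first}--\ref{comp} need only such demands, so the theorems also hold under that convention.
\end{note}

\section{Comparison with the state-of-the-art}\label{compare}
By Theorem \ref{first}, no scheme has a smaller $R_1$ than ours with $\theta=0$ in the range \eqref{range}. We now quantify the gain over the earlier hierarchical schemes.

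\subsection{Comparison with the KNMD, ZWXWLL, WWCY and KWC schemes}
Let $N=K$. A standard argument \cite{YMA} bounds all uncoded placements at once. Take distinct demands, and let $C_k$ consist of the caches of users $1,\dots,k$ and of their $\lceil k/K_2\rceil$ mirrors. Decoding the files in turn shows that $R_1$ is at least the sum over $k$ of the fraction of $W_{d_k}$ not stored in $C_k$. Averaged over the demands, this fraction is at least $1-(\lceil k/K_2\rceil M_1+kM_2)/N$. Therefore
\begin{equation}\label{unc}
R_1\ge N-\frac{K_1+1}2M_1-\frac{K+1}2M_2.
\end{equation}
In the range \eqref{range}, our scheme attains $N-K_1M_1-KM_2$. For large $K_1$, it saves almost twice as much as any uncoded placement.

\subsection{Comparison with the PRR scheme}
For every $N\le K$, the point $\mathbf A_1$ has the same $M_1$, $M_2$ and $R_2$ as \eqref{prr}. Its $R_1$ is smaller by $(\sigma-N/K_2)/K_1$. Thus \eqref{prr} has optimal $R_1$ exactly when $\sigma=N/K_2$. This fails, for instance, whenever $K-K_2<N<K$.

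Now let $N=K$, and consider any memory sharing between \eqref{prr} and schemes with uncoded placement. The point \eqref{prr} lies below the bound \eqref{unc} by $(K_1-1)/(2K_1)$, and its share is at most $\min\{1,K_1M_1\}$. So in the range \eqref{range}, the first-layer rate of any such mixture exceeds ours by at least
\[
\frac{K_1-1}2\Big(M_1-\frac1{K_1}\Big)^++\frac{K-1}2M_2.
\]
The first term is due to $\mathbf A_2$. The second is the gain of the CFL placement at the users. At $(M_1,M_2)=(K_2/K_1,0)$, such a mixture saves at most $(K+K_1+K_2-1)/(2K_1)$ files, while we save $K_2$. The ratio of these two savings tends to two as $K_1$ and $K_2$ grow. Table \ref{tab} lists some values.

\begin{table}[ht]
\centering
\caption{First-layer rates for $M_2=0$ and $R_2=K_2$. In the last two rows, the earlier rate is the lower bound for all mixtures of \eqref{prr} with uncoded placements.}\label{tab}
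\begin{tabular}{|c|c|c|c|}\hline
$(K_1,K_2,N)$&$M_1$&PRR scheme&Proposed scheme (optimal)\\\hline
$(2,2,3)$&$1/2$&$2.25$&$2$\\\hline
$(2,5,6)$&$1/2$&$5.4$&$5$\\\hline
$(3,2,6)$&$2/3$&$\ge4.33$&$4$\\\hline
$(10,9,90)$&$9/10$&$\ge84.6$&$81$\\\hline
\end{tabular}
\end{table}

\section{The single mirror case}\label{one}
Let $K_1=1$, with $N$ and $K$ arbitrary. Let $R^*(M)$ be the optimal worst-case rate of the single-layer network with $N$ files, $K$ users and caches of size $M$, over all zero-error codes. For $M\ge N$, it is zero.

\begin{thm}\label{single}
Let $K_1=1$, $0\le M_1<N$ and $\mu=1-M_1/N$. For every $M_2\ge0$,
\[
R_1^*(M_1,M_2)=\mu\,R^*(M_2/\mu).
\]
\end{thm}

The converse extracts an unconstrained library from the libraries that share one value of the mirror's cache. The next lemma does this by random binning, after a pigeonhole step of the kind used in \cite{ANSTV}.

\begin{lem}\label{hash}
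Let $P\subseteq(\{0,1\}^F)^N$ be nonempty. There are maps $g_n:\{0,1\}^F\to\{0,1\}^{b_n}$ such that $(g_1,\dots,g_N)$ maps $P$ onto $\prod_n\{0,1\}^{b_n}$, and
\[
\sum_nb_n\ge\log|P|-N\log(2F+2)-N\lceil\log (NF)\rceil.
\]
\end{lem}

\begin{proof}
Put $P_N=P$. Given a set $P_n$ of $n$-tuples, sort their prefixes of length $n-1$ into $F+1$ classes. Class $i$ contains the prefixes whose number of continuations in $P_n$ lies in $[2^i,2^{i+1})$. Some class $i$ accounts for at least $|P_n|/(F+1)$ tuples. Call it $P_{n-1}$, and put $a_n=2^i$. Then $|P_n|\le(2F+2)a_n|P_{n-1}|$. Since $|P_0|=1$, we get $|P|\le(2F+2)^N\prod_na_n$.

Let $b_n=(\log a_n-\lceil\log(NF)\rceil)^+$. We claim that some $g_n$ maps the continuations of every prefix in $P_{n-1}$ onto $\{0,1\}^{b_n}$. This is trivial if $b_n=0$. Otherwise, a uniformly random $g_n$ fails with probability at most
\[
2^{(n-1)F}\,2^{b_n}\exp(-a_n2^{-b_n})\le2^{NF}e^{-NF}<1.
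\]
With these maps, a preimage in $P$ of any target can be chosen one coordinate at a time.
\end{proof}

\begin{proof}[Proof of Theorem \ref{single}]
For achievability, the mirror stores a fraction $1-\mu$ of each file and delivers it uncoded. On the remaining fraction, it forwards the messages of an optimal single-layer scheme. This gives
\begin{equation}\label{sach}
R_1=\mu R^*(M_2/\mu),\qquad R_2=R_1+(1-\mu)\min\{N,K\}.
\end{equation}

For the converse, take any scheme. By repeating it, we may take $F$ as large as we wish. The mirror's cache has a constant value $\lambda$ on some set $P$ of at least $2^{(N-M_1)F}$ libraries. Apply Lemma \ref{hash} to $P$.

We build a single-layer scheme for files $V_n\in\{0,1\}^{b_n}$. By a fixed rule, the server picks $(W_1,\dots,W_N)\in P$ with $g_n(W_n)=V_n$ for all $n$. It computes $Z_k$ and $X$ as in the given scheme. Since $\lambda$ is a constant, user $k$ can compute the mirror's message from $X$. It then decodes $W_{d_k}$ and applies $g_{d_k}$.

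Run $N$ copies of this scheme, one for each cyclic shift of the file labels. Every file then has length $\sum_nb_n\ge\mu NF-O(\log F)$. The caches have at most $NM_2F$ bits, and the message has at most $NR_1F$ bits. Letting $F\to\infty$ shows that $(M_2/\mu,R_1/\mu)$ is achievable in the single-layer network. This conclusion passes to limits of schemes.
\end{proof}

\begin{cor}
Let $K_1=1$ and $M_1<N$. Suppose that $R^*$ is affine on $[0,M_0]$ and that $M_1/N+M_2/M_0\le1$. Then $(R_1,R_2)$ is achievable if and only if
\[
R_1\ge R^*(M_2)-\frac{M_1}N\min\{N,K\},\qquad R_2\ge R^*(M_2).
\]
\end{cor}

\begin{proof}
We have $M_2/\mu\le M_0$ and $R^*(0)=\min\{N,K\}$, so \eqref{sach} meets both bounds with equality. The first bound is necessary by Theorem \ref{single}. The second is necessary because the user caches and the mirror's messages form a single-layer scheme.
\end{proof}

For $N\le K$, we may take $M_0=1/K$, with $R^*(M)=N(1-M)$ \cite{CFL}. The corner of the region is then the single-mirror scheme of \cite{PRR}. For $N\ge K(K+1)/2$, we may take $M_0=N/K$, with $R^*(M)=K-K(K+1)M/(2N)$ \cite{YMA2}. This gives the whole region for $M_1+KM_2\le N$.

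\section{Conclusion}\label{conc}
For $N\le K$ and small caches, the optimal server rate of a two-layer network is governed by a fractional covering number. When $N$ is also large enough compared with $K_2^2$, the optimal rate pairs form a segment, with coded user caches at one end and uncoded user caches at the other. With one mirror, the optimal server rate reduces to the single-layer problem. For several mirrors, we have not determined the rate region outside \eqref{range}, or for the smaller libraries that Theorem \ref{region} excludes. We also do not improve the uncoded end points of the PRR scheme with $t\ge2$.

\section*{Appendix A}
\setcounter{subsection}{0}
Throughout the appendix, $N\le K$, $L=K_2$ and $G=L-R_2$. It suffices to prove the inequalities for a fixed scheme, since they pass to limits.

For $0\le i\le L$ and $0\le y\le N$, let $\eta(i,y)$ be the average of $H(Z_I\mid W_A)$ over all mirrors $m$, all $i$-subsets $I\subseteq S_m$ and all $y$-subsets $A\subseteq[N]$. For $i\ge1$, put
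\[
c(i,y)=M_2-\eta(i,y)+\eta(i-1,y).
\]
Then $M_2-c(i,y)$ is the average entropy of a user's cache, given $y$ files and $i-1$ other user caches of the same mirror. Hence $c(i,y)$ is nonnegative and nondecreasing in $i$.

\subsection{Proof of Theorem \ref{first}}
A \emph{fractional partition} of a cover $D$ is a list of sets $J$, each contained in some $D_m$, with weights $x_J\ge0$ such that $\sum_{J\ni n}x_J=1$ for every file $n$. In particular, $\sum_Jx_J|J|=N$.

There is a fractional partition of total weight $\sigma$. Take a cover with $\rho(D)=\sigma$ and a minimizer $x$ of \eqref{cover}, and let $s_n=\sum_{m:\,n\in D_m}x_m\ge1$. Form a random subset of $D_m$ by keeping each $n$ independently with probability $1/s_n$. Split $x_m$ among the subsets of $D_m$, including the empty set, according to their probabilities.

\begin{lem}\label{shearer}
Take a fractional partition of total weight $\sigma$ and any ordering of the files. Let $y_i(J)$ be the number of files that precede the $i$th element of $J$ in this ordering. Then
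\[
\Delta\ge\sum_Jx_J\sum_{i=1}^{|J|}c\big(i,y_i(J)\big).
\]
\end{lem}

\begin{proof}
Choose a demand in which the users of each mirror $m$ request all files of $D_m$. Write $W_{<n}$ for the files that precede $n$. Let $J\subseteq D_m$ have the elements $n_1,\dots,n_s$ in order, requested by users $k_1,\dots,k_s\in S_m$. Put $C_i=(\Lambda_m,Z_{k_1},\dots,Z_{k_i})$. Let $u_0=H(\Lambda_m)$ and $u_i=H(C_i\mid W_{<n_i},W_{n_i},X)$. Since $(C_i,X)$ determines $W_{n_i}$,
\begin{align*}
H(W_{n_i}\mid W_{<n_i},X)+u_i&=H(C_i\mid W_{<n_i},X)\\
&\le u_{i-1}+H(Z_{k_i}\mid Z_{k_1},\dots,Z_{k_{i-1}},W_{<n_i}).
\end{align*}
Summing over $i$ gives
\begin{equation}\label{chain}
\sum_{n\in J}H(W_n\mid W_{<n},X)\le M_1+\sum_{i=1}^{s}H(Z_{k_i}\mid Z_{k_1},\dots,Z_{k_{i-1}},W_{<n_i}).
\end{equation}
Multiply by $x_J$ and sum over $J$. The left side becomes $H(W_{[N]}\mid X)\ge N-R_1$. The resulting inequality also holds after relabeling the files, the mirrors, and the users within each mirror. Averaged over all relabelings, the $i$th entropy on the right of \eqref{chain} becomes $M_2-c(i,y_i(J))$. The lemma now follows from $\sum_Jx_J=\sigma$ and $\sum_Jx_J|J|=N$.
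\end{proof}

\begin{proof}[Proof of Theorem \ref{first}]
Lemma \ref{shearer} gives $\Delta\ge0$, and Theorem \ref{ach} with $\theta=0$ attains equality in the range \eqref{range}.

Let $N=K$, so that $\Delta=R_1+\overline M-N$. Fix a set $Q$ of $L$ files, write $\Lambda$ for all mirror caches, and put
\[
a_m=H(\Lambda_m\mid\Lambda_{[K_1]\setminus\{m\}},W_{[N]\setminus Q}),\qquad
b_{k,n}=H(Z_k\mid Z_{[K]\setminus\{k\}},\Lambda,W_{[N]\setminus\{n\}}).
\]
For $k\in S_m$ and $n\in Q$, take distinct demands with $D_m=Q$ and $d_k=n$. The message $X$ and all the caches have joint entropy $N$. Expand it in this order: $X$, the caches of the other mirrors and their users, $\Lambda_m$, the caches of $S_m\setminus\{k\}$, and $Z_k$. The variables before $\Lambda_m$ determine $W_{[N]\setminus Q}$, and those before $Z_k$ determine $W_{[N]\setminus\{n\}}$. Thus $N\le R_1+\overline M-M_1-M_2+a_m+b_{k,n}$, that is,
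\[
b_{k,n}\ge M_2-\Delta+(M_1-a_m).
\]
The caches are functions of the files, and conditioning reduces entropy. Therefore
\begin{align*}
L&=H(\Lambda\mid W_{[N]\setminus Q})+H(W_Q\mid\Lambda,W_{[N]\setminus Q})\\
&\ge\sum_ma_m+\sum_{n\in Q}H(W_n\mid\Lambda,W_{[N]\setminus\{n\}})
\ \ge\ \sum_ma_m+\sum_{n\in Q}\sum_{k\in[K]}b_{k,n}\\
&\ge LK(M_2-\Delta)+\sum_m\big(a_m+L^2(M_1-a_m)\big)
\ \ge\ LK(M_2-\Delta)+K_1M_1.
\end{align*}
The last step uses $a_m\le M_1$. Dividing by $L$ gives \eqref{beyond}.
\end{proof}

\subsection{Proof of Theorem \ref{region}}
Assume from now on that $N>L$. The idea is that a gain $G>0$ requires the user caches to carry information about small sets of files, and Lemma \ref{shearer} charges the first layer for this information. For $i,j\in[L]$, define
\[
f_i(y)=\frac1i\sum_{a=1}^ic(a,y)=M_2-\frac{\eta(i,y)}i,\qquad
\beta_i=f_i(i)-f_i(i-1),\qquad
\ell_j(y)=\sum_{a=1}^y\beta_{\min\{a,j\}}.
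\]
Since $c$ is nonnegative and nondecreasing in $i$, so is $f_i(y)$, and $c(i,y)\ge f_i(y)$.

\begin{lem}\label{prof}
We have $\beta_i\ge0$ and $G\le\sum_{i=1}^Li\beta_i$. Moreover, $f_i(y)\ge\ell_j(y)$ whenever $i\ge\min\{j,y\}$.
\end{lem}

\begin{proof}
The difference $i\,(f_i(y+1)-f_i(y))$ is the average of
\[
I(Z_I;W_n\mid W_A)=1-H(W_n\mid Z_I,W_A)
\]
over $|I|=i$, $|A|=y$ and $n\notin A$. This average is nonnegative and nondecreasing in $y$. So $\beta_i\ge0$, and $f_i$ is convex in $y$.

Let users $1,\dots,L$ request files $1,\dots,L$. Then
\[
H(Y_1\mid Z_{[i-1]},W_{[i-1]})\ge H(Y_1\mid Z_{[i]},W_{[i-1]})=H(W_i\mid Z_{[i]},W_{[i-1]})+H(Y_1\mid Z_{[i]},W_{[i]}).
\]
Summing over $i$ and averaging over relabelings gives $R_2\ge\sum_i(1-i\beta_i)$.

Next, $f_1(1)\ge\beta_1$, and $f_j(j)=f_j(j-1)+\beta_j\ge f_{j-1}(j-1)+\beta_j$ for $j\ge2$. Hence $f_j(j)\ge\beta_1+\dots+\beta_j$. For $y\ge j$, convexity gives $f_j(y)\ge f_j(j)+(y-j)\beta_j\ge\ell_j(y)$. For $1\le y<j$, we have $f_y(y)\ge\ell_j(y)$, and $\ell_j(0)=0$. Monotonicity in $i$ completes the proof.
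\end{proof}

For $j\in[L]$, put
\[
\tau_j=\frac{L(L+1)-j(j-1)}{(N-j+1)(N-j)},\qquad\text{and let }\tau_{L+1}=0.
\]
Since $\Delta\ge0$, inequality \eqref{tension} is equivalent to $G\le\tau_1\Delta$.

\begin{lem}\label{cyc}
Let $\lcm(N,L)\le K$ and $j_0=\lceil L(L+1)/N\rceil$. Then $G\le\tau_{j_0}\Delta$.
\end{lem}

\begin{proof}
The cyclic cover of Note \ref{sig} is a fractional partition of total weight $\sigma=N/L$ into cyclic intervals of length $L$. Order the files cyclically from a uniformly random starting point, in positions $0,\dots,N-1$. The $a$th file of an interval, counted from the start of the interval, has position $y$ with probability $1/N$. In that case the $\min\{a-1,y\}$ positions just before $y$ also belong to the interval. So its rank within the interval, in the chosen ordering, is at least $\min\{a,y+1\}$. Lemma \ref{shearer} gives
\[
\Delta\ge\sum_{y=0}^{N-1}\frac1L\sum_{a=1}^Lc(\min\{a,y+1\},y)\ge\sum_{y=0}^{N-1}f_{\min\{L,y+1\}}(y).
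\]
By Lemma \ref{prof}, for every $j\in[L]$,
\begin{equation}\label{family}
\Delta\ge\sum_{y=0}^{N-1}\ell_j(y)=\sum_{a<j}(N-a)\beta_a+\binom{N-j+1}2\beta_j.
\end{equation}
The definition of $\tau_j$ gives
\begin{equation}\label{ident}
\binom{N-j+1}2(\tau_j-\tau_{j+1})+(N-j)\tau_{j+1}=j.
\end{equation}
For $j<L$, the inequality $(N-j)\tau_{j+1}\le j$ is equivalent to $L(L+1)\le jN$, that is, to $j\ge j_0$. Hence $\tau_j-\tau_{j+1}\ge0$ for $j_0\le j\le L$. Multiply \eqref{family} by these numbers and sum. The left side is $\tau_{j_0}\Delta$. For $a\ge j_0$, the coefficient of $\beta_a$ on the right is $a$, by \eqref{ident}. For $a<j_0$, it is
\[
(N-a)\tau_{j_0}\ge(N-j_0+1)\tau_{j_0}>j_0-1\ge a.
\]
Thus $\tau_{j_0}\Delta\ge\sum_aa\beta_a\ge G$.
\end{proof}

In general, an optimal cover need not consist of intervals. The next lemma uses a uniformly random ordering instead.

\begin{lem}\label{gen}
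If $L\ge2$ and $N\ge10L(L+1)$, then $G\le\tau_1\Delta$.
\end{lem}

\begin{proof}
For $1\le j<L$, put $\delta_j=\beta_{j+1}-\beta_j$. These numbers may have either sign. For $y\ge i-1$, we have $\ell_i(y)=y\beta_1+\sum_{j<i}(y-j)\delta_j$. By Lemma \ref{prof}, it suffices to prove
\begin{equation}\label{target}
\Delta\ge\frac1{\tau_1}\sum_ii\beta_i=\binom N2\beta_1+\sum_{j<L}t_j\delta_j,
\qquad t_j=\binom N2\Big(1-\frac{j(j+1)}{L(L+1)}\Big).
\end{equation}

\emph{Step 1: a first bound.} Take a fractional partition of total weight $\sigma$. Since $\sigma\le\lceil N/L\rceil$,
\begin{equation}\label{short}
\sum_Jx_J(L-|J|)=\sigma L-N\le L-1.
\end{equation}
So the sets of size $L$ have total weight $w\ge N/L-L$. Order the files uniformly at random. For $|J|=s$, we have $\E\,y_i(J)=i(N+1)/(s+1)-1$. Using $c(i,y)\ge\ell_i(y)$ in Lemma \ref{shearer} gives
\begin{equation}\label{base}
\Delta\ge\binom N2\beta_1+\sum_{j<L}\delta_j\sum_Jx_J|J|\,g_j(|J|),
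\end{equation}
where $g_j(s)=0$ for $s\le j$, and
\[
g_j(s)=\frac{N+1}2\Big(1-\frac{j(j+1)}{s(s+1)}\Big)-(j+1)\Big(1-\frac js\Big)\qquad\text{for }s\ge j.
\]

\emph{Step 2: the shortfall.} The coefficient of $\delta_j$ in \eqref{base} is $t_j-e_j$, where
\[
e_j=\big(t_j-Ng_j(L)\big)+\sum_Jx_J|J|\big(g_j(L)-g_j(|J|)\big).
\]
The first bracket equals $Nj(L-j)/(L+1)$. For $j\le s<L$,
\[
s\big(g_j(L)-g_j(s)\big)=\frac{j(j+1)(L-s)}L\left(\frac{(N+1)(L+s+1)}{2(s+1)(L+1)}-1\right).
\]
This lies between $0$ and $j(L-s)(N+1)/(L+1)$. The same bounds hold for $s<j$, because $sg_j(L)$ lies between $0$ and its value at $s=j$. With $\omega=(L-1)/(L+1)$, it follows from \eqref{short} that
\begin{equation}\label{deficit}
0\le e_j\le j\omega(2N+1).
\end{equation}

\emph{Step 3: a second estimate for the sets of size $L$.} These sets contribute $w\sum_{i,y}p_i(y)c(i,y)$ to the averaged bound of Lemma \ref{shearer}, where
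\[
p_i(y)=\binom y{i-1}\binom{N-1-y}{L-i}\Big/\binom NL.
\]
Monotonicity of $c$ gives $jc(j,y)+c(j+1,y)\ge(j+1)f_{j+1}(y)\ge(j+1)\ell_{j+1}(y)$. So for $y\ge j$,
\begin{equation}\label{move}
c(j,y)+\frac1jc(j+1,y)\ge\ell_j(y)+\frac1j\ell_{j+1}(y)+(y-j)\delta_j.
\end{equation}
Let $q_j(y)=\frac12\min\{p_j(y),jp_{j+1}(y)\}$, which vanishes for $y<j$, and let $\lambda_j\in[0,1]$. For all $j<L$ and all $y$, apply \eqref{move} with weight $w\lambda_jq_j(y)$. Each term $wp_i(y)c(i,y)$ takes part in at most two applications, and each application uses at most half of it. Bound what remains by $c(i,y)\ge\ell_i(y)$, as before. This proves \eqref{base} with the coefficient of $\delta_j$ increased by $\lambda_jwV_j$, where
\[
V_j=\sum_yq_j(y)(y-j).
\]
If $wV_j\ge e_j$ for every $j$, we can choose $\lambda_j$ to make this increase exactly $e_j$, and \eqref{target} follows.

\emph{Step 4: $wV_j\ge e_j$.} Let $y$ have distribution $p_j$, and put $u=y-j+1\ge0$ and $a=N/(L-j)$. Then $\bar u=\E u=j(N-L)/(L+1)$, and
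\[
\frac{jp_{j+1}(y)}{p_j(y)}=\frac{u(L-j)}{N-y-L+j}\ge\frac ua.
\]
We have $\min\{1,u/a\}\ge u/(u+a)$, and $u(u-1)/(u+a)$ is convex for $u\ge0$. Since $u$ takes integer values, Jensen's inequality gives
\[
V_j\ge\frac12\,\E\,\frac{u(u-1)}{u+a}\ge\frac12\,(\bar u-1)\,\frac{\bar u}{\bar u+a}.
\]
As $j(L-j)\ge L-1$, we have $\bar u/a\ge\omega(1-L/N)$, and hence $\bar u/(\bar u+a)\ge\frac\omega2(1-L/N)$. Also $\bar u-1\ge j(N-2L-1)/(L+1)$. Therefore
\[
wV_j\ge\frac{j\omega N^2}{4L(L+1)}\Big(1-\frac{L^2}N\Big)\Big(1-\frac LN\Big)\Big(1-\frac{2L+1}N\Big)
\ge\frac{j\omega N(N-L^2-3L-1)}{4L(L+1)}.
\]
The hypotheses give $N-L^2-3L-1\ge8L(L+1)+1$. So $wV_j\ge j\omega(2N+1)$, which is at least $e_j$ by \eqref{deficit}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{region}]
In case (a), Lemma \ref{cyc} has $j_0=1$ and gives \eqref{tension}. In case (b), use Lemma \ref{gen} if $L\ge2$. If $L=1$, case (a) applies.

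For completeness, we also derive \eqref{r2}. By Lemma \ref{prof},
\[
M_2=f_j(N)\ge\sum_{a<j}\beta_a+(N-j+1)\beta_j.
\]
Let $\nu_j=\big(\binom{L+1}2-\binom j2\big)/(N-j+1)$ for $j\in[L+1]$. Then $(N-j+1)(\nu_j-\nu_{j+1})+\nu_{j+1}=j$. Since $N\ge\binom{L+1}2$, we have $\nu_{j+1}\le1$, so $\nu_j\ge\nu_{j+1}$. Summing the displayed bounds with weights $\nu_j-\nu_{j+1}$ gives $\nu_1M_2\ge\sum_jj\beta_j\ge G$, which is \eqref{r2}.

Conversely, let \eqref{range}, \eqref{r2} and \eqref{tension} hold. If $R_2\ge L$, apply Theorem \ref{ach} with $\theta=0$. Otherwise, by \eqref{r2}, some $\theta\in(0,1]$ gives second-layer rate exactly $R_2$. In both cases, the first-layer rate of Theorem \ref{ach} equals the right side of \eqref{tension}.
\end{proof}

\subsection{Proof of Theorem \ref{comp}}
\begin{proof}
By definition,
\begin{equation}\label{cr}
\overline R=N+K-\sigma M_1-NM_2+\Delta-K_1G.
\end{equation}

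(i) Theorem \ref{region} gives $\Delta\ge G^+/\tau_1$ and $G\le\nu_1M_2$. Hence
\[
\Delta-K_1G\ge\min\Big\{0,\ \frac{N-1}2-\frac{K(L+1)}{2N}\Big\}M_2.
\]
Substituting in \eqref{cr},
\[
N+K-\overline R\le\frac\sigma{K_1}\,K_1M_1+\max\Big\{\frac NK,\ \frac{N+1}{2K}+\frac{L+1}{2N}\Big\}KM_2.
\]
Since $N/K\le\sigma/K_1$, the lower bound follows. It is attained by sharing memory between $\mathbf O$ and either $\mathbf A$ or $\mathbf C$, whose global memories are $\kappa$ and $N\ge\kappa$.

(ii) We first show that $K_1\tau_j<1$ for all $j\in[L]$. Put $z=j-\frac12$. Using $N=K_1L$ and minimizing over real $z$,
\begin{align*}
(N-j+1)(N-j)(1-K_1\tau_j)&=N^2-N(L+1)-2Nz+(K_1+1)\big(z^2-\tfrac14\big)\\
&\ge N\left[L\Big(\frac{K_1^2}{K_1+1}-1\Big)-1\right]-\frac{K_1+1}4.
\end{align*}
The square bracket is at least $3/2$ if $K_1\ge3$ and $L\ge2$. It is at least $1/3$ if $K_1=2$ and $L\ge4$. In both cases the right side is positive.

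Now \eqref{cr}, Lemma \ref{cyc} and Theorem \ref{first} give
\[
\overline R-(2N-\overline M)\ge(1-K_1\tau_{j_0})\Delta\ge\frac{1-K_1\tau_{j_0}}K\Big(\frac{\overline M}L-1\Big)^+.
\]
This proves the lower bound, and shows that it is strict for $\overline M>L$. For $\overline M\le L$, sharing memory between $\mathbf O$ and $\mathbf A_2$ attains it.
\end{proof}

\end{document}
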